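\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{algorithm, algorithmic}
\usepackage[sort&compress, square, numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\Gap}{\mathrm{Gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for\\ Wasserstein Distributionally Robust Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

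\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Fattahi and Shafiee for online Wasserstein distributionally robust optimization (DRO). Clipping the dual envelope at a Lipschitz majorant of the loss splits it into a Lipschitz function and a monotone, light-tailed remainder. This one decomposition covers every order $p \ge 1$, every dual multiplier, and both directions of the comparison between the empirical and population objectives. It yields the full theorem with explicit constants, and with the $1$-Wasserstein distance in place of the $p$-Wasserstein distance in the error bound.
\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (DRO) protects a decision $x \in \cX \subseteq \RR^n$ against perturbations of a data distribution $\bP^\star$ on $\cZ \subseteq \RR^m$ \citep{mohajerin2018}. For $p \in [1,\infty)$, let $\W_p(\bP,\bQ)$ be the infimum of $(\EE\norm{z-z'}^p)^{1/p}$ over all couplings of $z \sim \bP$ and $z' \sim \bQ$. For $\rho>0$, let $\bB^p_\rho(\bP)$ be the set of distributions $\bQ$ on $\cZ$ with $\W_p^p(\bQ,\bP) \le \rho$. Given a loss $\ell : \cX \times \cZ \to \RR$, the problem is
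\begin{equation}
\label{eq:wdro}
\min_{x \in \cX} \ \sup_{\bQ \in \bB^p_\rho(\bP^\star)} \big\{ f(x,\bQ) := \EE_{z \sim \bQ}[\ell(x,z)] \big\}.
\end{equation}

Chen, Fattahi and Shafiee \citep{cfs2026online} consider a learner who sees one sample from $\bP^\star$ per round. In round $t$, the learner finds a nearly worst-case distribution around the current empirical distribution $\hat\bP_t$ and takes a projected subgradient step against it. Their main result \citep[Theorem~1]{cfs2026online} is a high-probability bound on the suboptimality of the averaged decision in \eqref{eq:wdro}. Its constants do not involve $\rho$ explicitly, and they depend on the regularity of $\ell(x,\cdot)$ only at an optimal decision $x^\star$.

These two features account for most of the work in their proof, which is the only one we know of. The empirical and population objectives are compared twice. At $x^\star$, the comparison is a sensitivity estimate built on three lemmas, which for $p>1$ differentiate the dual envelope of each piece of the loss by Danskin's theorem. At the iterates, the comparison has four cases, according to whether $p=1$ or $p>1$ and whether the dual multiplier is small or large. We therefore ask:
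\begin{quote}
\emph{Can a single estimate replace both comparisons, for all orders and all multipliers?}
\end{quote}

\subsection{Summary of Contributions}

Let $\Phi$ be an $L$-Lipschitz function that lies above every $\ell(x,\cdot)$, and let $h(z) = \sup_{y \in \cZ} \{\ell(x,y) - \lambda \norm{y-z}^p\}$ be the dual envelope. Our proof rests on the identity
\[
h = \max\{h, \Phi\} - (\Phi - h)_+ .
\]

\begin{enumerate}[label=$\diamond$]
\item We show that the first term is $pL$-Lipschitz, however steep $h$ may be, by averaging two obvious inequalities (Lemma~\ref{lem:clip}). The second term is monotone in $\lambda$ and dominated by a fixed light-tailed function, so it concentrates uniformly (Lemma~\ref{lem:conc}). The resulting two-sided bound (Proposition~\ref{prop:uniform}) replaces the sensitivity estimate and all four cases. No envelope is differentiated, and no inner supremum needs to be attained. The cases $p=1$ and $p>1$ differ only in the choice of $\Phi$.
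\item We obtain \citep[Theorem~1]{cfs2026online} with explicit constants, including the exact coefficient of its Wasserstein term for $p=1$ (Theorem~\ref{thm:main}). For $p>1$, our bound contains $\W_1(\hat\bP_t,\bP^\star)$ instead of the larger $\W_p(\hat\bP_t,\bP^\star)$, which gives a faster rate in low dimension (Corollary~\ref{cor:rate}).
\end{enumerate}

The only result we quote in proving the theorem is the standard strong duality formula for Wasserstein DRO, on which the original proof also relies.

\subsection{Related Work}

\paragraph{Online Wasserstein DRO.}
The setting and the theorem are due to \citep{cfs2026online}, and the algorithm adapts the best-response method of \citep{cfs2026oracle}. We keep three ingredients of the proof in \citep{cfs2026online}. The first is the reduction to the regret of online gradient descent \citep{zinkevich2003}. The second is the observation that all losses lie within a fixed distance of $\ell(x^\star,\cdot)$, which also caps the error of any single round. The third is the discretization of the multiplier by the level of a population mean, combined with a net of $\cX$. This device is applied to large multipliers in \citep[Lemma~7]{cfs2026online}, and it is a form of the classical bracketing proof of the Glivenko--Cantelli theorem \citep[Chapter~19]{vandervaart1998}. What we add is the Lipschitz majorant and the decomposition it induces.

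\paragraph{Dual Envelopes and Generalization.}
Strong duality is established in \citep{blanchet2019, gao2023}. Lee and Raginsky \citep{lee2018} bound the robust excess risk through uniform concentration of dual envelopes, and they already use one regular hypothesis to control a whole class. Their bound of this kind assumes a bounded domain and deteriorates as the radius shrinks. The analyses in \citep{azizian2023, le2024} work on compact domains and compare the two objectives at slightly different radii. For $p=1$, the function $h$ is a Pasch--Hausdorff envelope, and Lemma~\ref{lem:clip} also follows from its classical properties \citep[Example~9.11]{rockafellar1998}, which \citep{cfs2026online} uses as well. We are not aware of an earlier statement of the lemma for $p>1$.

\subsection{Notation and Outline}

The norm $\norm{\cdot}$ is Euclidean, $r_+ = \max\{r,0\}$, and $\norm{\cdot}_\lip$ is the Lipschitz constant of a function on $\cZ$. The samples $\hat z_1, \hat z_2, \dots$ are i.i.d.\ with law $\bP^\star$, and $\hat\bP_t$ is the empirical distribution of the first $t$ of them. For a $\bP^\star$-integrable function $u$, we set
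\[
\Delta_t(u) := \EE_{\hat\bP_t}[u] - \EE_{\bP^\star}[u].
\]
Section~\ref{sec:setup} recalls the assumptions and the algorithm. Section~\ref{sec:analysis} states the steps of the argument and the theorem, and Appendix~\ref{sec:proofs} proves them in the same order.

\section{Problem Setup}
\label{sec:setup}

We work under the assumptions of \citep{cfs2026online}. We omit one condition imposed there for $p=1$, whose role is to make the supremum in \eqref{eq:wdro} a maximum.

\begin{assumption}[Regularity]
\label{asp:reg}
The set $\cX$ is convex and compact with diameter $D_\cX>0$, the set $\cZ$ is nonempty, closed and convex, and $\EE_{\bP^\star}[\norm{z}^p]<\infty$. Each $x \in \cX$ has a growth constant $g>0$ with $|\ell(x,z)| \le g(1+\norm{z}^p)$ on $\cZ$.
\end{assumption}

\begin{assumption}[Piecewise Structure]
\label{asp:piece}
We have $\ell = \max_{1 \le k \le K} \ell_k$, where each $\ell_k$ is differentiable, convex in $x$ and concave in $z$. For some $G_\cX>0$, all the functions $\ell(\cdot,z)$ are $G_\cX$-Lipschitz.
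\end{assumption}

\begin{assumption}[Light-tailed Distribution]
\label{asp:tail}
For some $a>p$, the moment $A := \EE_{\bP^\star}[\exp(\norm{z}^a)]$ is finite.
\end{assumption}

Denote the population and empirical robust objectives by
\[
V(x) := \sup_{\bQ \in \bB^p_\rho(\bP^\star)} f(x,\bQ)
\qquad\text{and}\qquad
V_t(x) := \sup_{\bQ \in \bB^p_\rho(\hat\bP_t)} f(x,\bQ).
\]
The $p$-th moment is bounded on each ball, so Assumptions~\ref{asp:reg} and~\ref{asp:piece} make these functions finite, convex and $G_\cX$-Lipschitz.

\begin{assumption}[Wasserstein Oracle]
\label{asp:oracle}
Given a tolerance $\delta>0$, a round $t$ and a decision $x \in \cX$, an oracle returns some $\bQ \in \bB^p_\rho(\hat\bP_t)$ with $f(x,\bQ) \ge V_t(x) - \delta$.
\end{assumption}

Algorithm~\ref{alg} is the method analyzed in \citep{cfs2026online}. As in the regret analysis there, the subgradients of the $G_\cX$-Lipschitz functions $f(\cdot,\bQ_t)$ are taken to have norm at most $G_\cX$.

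\begin{algorithm}[ht]
\caption{\texttt{Online Distributional Best-Response} \citep{cfs2026online}}
\label{alg}
\begin{algorithmic}
\REQUIRE $x_1 \in \cX$, tolerance $\delta>0$, step sizes $\eta_t = D_\cX/(G_\cX\sqrt t)$
\FOR{$t=1,\dots,T$}
\STATE Observe $\hat z_t$ and call the oracle at $x_t$ to get $\bQ_t \in \bB^p_\rho(\hat\bP_t)$.
\STATE Take a subgradient $\xi_t$ of $f(\cdot,\bQ_t)$ at $x_t$.
\STATE Let $x_{t+1}$ be the Euclidean projection of $x_t - \eta_t \xi_t$ onto $\cX$.
\ENDFOR
\ENSURE $\bar x_T = \frac1T \sum_{t=1}^T x_t$
\end{algorithmic}
\end{algorithm}

Finally, we recall strong duality. For $x \in \cX$ and $\lambda \ge 0$, define the dual envelope
\[
h_{x,\lambda}(z) := \sup_{y \in \cZ} \big\{ \ell(x,y) - \lambda \norm{y-z}^p \big\} \in \big[\ell(x,z), +\infty\big].
\]
It is lower semicontinuous in $z$, hence Borel. By \citep[Theorem~1 and Remark~1]{blanchet2019}, if $\rho>0$, $\bP$ is a distribution on the closed set $\cZ$, and $\ell(x,\cdot)$ is upper semicontinuous and $\bP$-integrable, then
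\begin{equation}
\label{eq:dual}
\sup_{\bQ \in \bB^p_\rho(\bP)} f(x,\bQ) = \inf_{\lambda \ge 0} \big\{ \lambda\rho + \EE_{\bP}[h_{x,\lambda}] \big\}.
\end{equation}
Under Assumptions~\ref{asp:reg} and~\ref{asp:piece}, this applies to both $\bP^\star$ and $\hat\bP_t$.

\section{Convergence Analysis}
\label{sec:analysis}

Assumptions~\ref{asp:reg} and~\ref{asp:piece} are in force from now on. Fix $\rho>0$, $T \ge 1$, $\tau \in (0,1)$ and a minimizer $x^\star$ of $V$. The quantity to be bounded is $\Gap(\bar x_T) := V(\bar x_T) - V(x^\star)$. We abbreviate
\[
\ell^\star := \ell(x^\star,\cdot), \qquad B := G_\cX D_\cX, \qquad \Lambda := (n+2)\log(3T/\tau),
\]
and let $g$ be the growth constant at $x^\star$. For $p>1$ and $1/p+1/q=1$, the regularity of $\ell^\star$ is measured, as in \citep{cfs2026online}, by
\[
\norm{\ell^\star}_{\dot H^{1,q}(\bP^\star)} := \big(\EE_{\bP^\star}[s^q]\big)^{1/q},
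\qquad\text{where}\quad s(z) := \max_{1 \le k \le K} \norm{\nabla_z \ell_k(x^\star,z)}.
\]

We call $\Phi : \cZ \to \RR$ an \emph{$(L,\sigma)$-ceiling}, where $L \ge 0$ and $\sigma>0$, if $\Phi$ is $L$-Lipschitz, $\Phi \ge \ell^\star + B$, and the function $F := \Phi - \ell^\star + B$ satisfies $\EE_{\bP^\star}[e^{F/\sigma}] \le 2$. For any ceiling, the bound $|\ell(x,\cdot) - \ell^\star| \le B$ and Jensen's inequality give
\begin{equation}
\label{eq:ceiling}
\Phi - F \le \ell(x,\cdot) \le \Phi \quad\text{for all } x \in \cX,
\qquad\text{and}\qquad
2B \le \EE_{\bP^\star}[F] < \sigma .
\end{equation}
The first lemma supplies a ceiling. It is the only step that distinguishes $p=1$ from $p>1$, and the only one that uses the concavity of the pieces.

\begin{lemma}[Existence of a Ceiling]
\label{lem:ceiling}
An $(L,\sigma)$-ceiling exists in each of the following cases.
\begin{enumerate}[label=(\roman*)]
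\item $p=1$, $L = \norm{\ell^\star}_\lip < \infty$, and $\sigma = 3B$.
\item $p>1$, Assumption~\ref{asp:tail} holds, $L = \norm{\ell^\star}_{\dot H^{1,q}(\bP^\star)} < \infty$, and $\sigma = 3B + 5(2g+L)A$.
\end{enumerate}
\end{lemma}

Given an $(L,\sigma)$-ceiling $\Phi$, we write
\begin{equation}
\label{eq:split}
h_{x,\lambda} = v_{x,\lambda} - u_{x,\lambda},
\qquad\text{where}\quad
v_{x,\lambda} := \max\{h_{x,\lambda}, \Phi\}
\quad\text{and}\quad
u_{x,\lambda} := (\Phi - h_{x,\lambda})_+ .
\end{equation}
The next lemma is the key step. It says that an envelope can be steep only below the ceiling.

\begin{lemma}[Clipping]
\label{lem:clip}
For all $x \in \cX$, $\lambda \ge 0$ and $z, z' \in \cZ$,
\[
v_{x,\lambda}(z) \le v_{x,\lambda}(z') + pL\norm{z-z'} .
\]
In particular, either $h_{x,\lambda} \equiv +\infty$, or $v_{x,\lambda}$ is finite and $pL$-Lipschitz.
\end{lemma}

The remainder $u_{x,\lambda}$ may be steep, but it lies between $0$ and $F$ and is monotone in $\lambda$. This suffices for uniform concentration.

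\begin{lemma}[Concentration]
\label{lem:conc}
With probability at least $1-\tau$, we have $|\Delta_t(u_{x,\lambda})| \le 4\sigma\sqrt{\Lambda/t}$ for all $x \in \cX$, all $\lambda \ge 0$ and all rounds $t$ with $\Lambda \le t \le T$.
\end{lemma}

Through \eqref{eq:dual}, these two lemmas compare the robust objectives in both directions and at all decisions.

\begin{proposition}
\label{prop:uniform}
Suppose an $(L,\sigma)$-ceiling exists, and set $\varepsilon_t := pL\,\W_1(\hat\bP_t,\bP^\star) + 4\sigma\sqrt{\Lambda/t}$. With probability at least $1-\tau$,
\[
\sup_{x \in \cX} |V_t(x) - V(x)| \le \varepsilon_t \qquad \text{for all rounds $t$ with } \Lambda \le t \le T .
\]
\end{proposition}

Applying the proposition once at $x_t$ and once at $x^\star$ leaves only the regret of the subgradient steps.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asp:reg}, \ref{asp:piece} and~\ref{asp:oracle} hold, and suppose an $(L,\sigma)$-ceiling exists, as it does in both cases of Lemma~\ref{lem:ceiling}. With probability at least $1-\tau$, the output of Algorithm~\ref{alg} satisfies
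\begin{equation}
\label{eq:main}
\Gap(\bar x_T) \le \frac{3G_\cX D_\cX}{2\sqrt T} + \frac{2pL}{T} \sum_{t=1}^T \W_1(\hat\bP_t,\bP^\star) + 16\sigma\sqrt{\frac{\Lambda}{T}} + \delta .
\end{equation}
In particular, the following bounds hold with that probability.

\noindent\textbf{(i) Case $\boldsymbol{p=1}$.} If $\norm{\ell^\star}_\lip<\infty$, then, with $C_1 = 48\sqrt{2(n+2)}$,
\[
\Gap(\bar x_T) \le \frac{3G_\cX D_\cX}{2\sqrt T} + \frac{2\norm{\ell^\star}_\lip}{T} \sum_{t=1}^T \W_1(\hat\bP_t,\bP^\star) + C_1 G_\cX D_\cX \sqrt{\frac{\log(2T/\tau)}{T}} + \delta .
\]

\noindent\textbf{(ii) Case $\boldsymbol{p>1}$.} If Assumption~\ref{asp:tail} holds and $L = \norm{\ell^\star}_{\dot H^{1,q}(\bP^\star)}<\infty$, then, with $C_2 = 2pL$ and $C_3 = 16\sqrt{2(n+2)}\,\big(3G_\cX D_\cX + 5(2g+L)A\big)$,
\[
\Gap(\bar x_T) \le \frac{3G_\cX D_\cX}{2\sqrt T} + \frac{C_2}{T} \sum_{t=1}^T \W_p(\hat\bP_t,\bP^\star) + C_3 \sqrt{\frac{\log(2T/\tau)}{T}} + \delta .
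\]
\end{theorem}

Parts (i) and (ii) are the two assertions of \citep[Theorem~1]{cfs2026online}, and the constants depend only on quantities permitted there. Other ceilings can give more. For example, if $\ell^\star$ is bounded, the constant $\sup\ell^\star + B$ is a ceiling with $L=0$ and $\sigma = 3B + \frac32(\sup\ell^\star - \inf\ell^\star)$, so the Wasserstein term in \eqref{eq:main} disappears.

Since \eqref{eq:main} involves only $\W_1$, it also leads to a rate whose exponent is the same for all $p$.

\begin{corollary}
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{asp:tail} hold and let $m \ne 2$. There is a constant $C$, depending only on $n$, $m$, $p$, $a$, $A$, $L$ and $\sigma$, such that with probability at least $1-\tau$,
\[
\Gap(\bar x_T) \le C \left( \frac{\log(2T/\tau)}{T} \right)^{\min\{1/m,\,1/2\}} + \delta .
\]
\end{corollary}

The exponent in \citep[Corollary~1]{cfs2026online} is $\min\{1/m, 1/(2p)\}$, which is smaller when $p>1$ and $m<2p$.

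\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ceiling}}

In case (i), take $\Phi = \ell^\star + B$. Then $F = 2B$ and $e^{F/\sigma} = e^{2/3} < 2$.

In case (ii), put $\kappa = 2g+L$. Each concave piece lies below its tangent planes, so
\[
\ell^\star(y) \le \ell^\star(z) + s(z)\norm{z} + s(z)\norm{y} \qquad \text{for all } y,z \in \cZ .
\]
Integrate over $z \sim \bP^\star$. Since $\norm{z}^p \le 1+\norm{z}^a \le \exp(\norm{z}^a)$ and $A \ge 1$, the growth condition and H\"older's inequality bound the three terms by $2gA$, $LA$ and $L\norm{y}$. Hence the $L$-Lipschitz function $\Phi(y) := B + \kappa A + L\norm{y}$ lies above $\ell^\star + B$. Moreover,
\[
F(z) \le 2B + \kappa A + L\norm{z} + g(1+\norm{z}^p) \le 2B + 2\kappa A + \kappa\norm{z}^a .
\]
As $\sigma = 3B+5\kappa A \ge \kappa$, Jensen's inequality gives
\[
\EE_{\bP^\star}[e^{F/\sigma}] \le e^{(2B+2\kappa A)/\sigma} A^{\kappa/\sigma} \le e^{(2B+3\kappa A)/\sigma} \le e^{2/3} < 2 ,
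\]
so $\Phi$ is an $(L,\sigma)$-ceiling. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:clip}}

We drop the subscripts and assume $d := \norm{z-z'}>0$ and $v(z')<\infty$, as the claim is otherwise trivial. Fix $y \in \cZ$ and put $r = \norm{y-z}$, so that $\norm{y-z'} \le r+d$. The definition of $h$, and the fact that $\Phi$ is an $L$-Lipschitz majorant of $\ell(x,\cdot)$, give
\[
v(z') \ge h(z') \ge \ell(x,y) - \lambda(r+d)^p
\qquad\text{and}\qquad
v(z') \ge \Phi(z') \ge \ell(x,y) - L(r+d).
\]
Average these with weights $\theta = (r/(r+d))^p$ and $1-\theta$. Bernoulli's inequality gives $1-\theta \le pd/(r+d)$, and therefore
\[
v(z') \ge \ell(x,y) - \lambda r^p - pLd .
\]
Taking the supremum over $y$ yields $h(z) \le v(z') + pLd$. Since also $\Phi(z) \le \Phi(z') + Ld \le v(z') + pLd$, the claim follows. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

First consider one Borel function $u$ with $0 \le u \le F$ and one round $t \ge \Lambda$, and put $\beta = \sqrt{\Lambda/t} \le 1$. Comparing power series shows that $e^{\pm\beta r} \le 1 \pm \beta r + \beta^2(e^r-1)$ for $r \ge 0$. Taking $r = u/\sigma$ and using $\EE_{\bP^\star}[e^{F/\sigma}] \le 2$, we get $\EE_{\bP^\star}[e^{\pm\beta u/\sigma}] \le \exp(\pm\beta\,\EE_{\bP^\star}[u]/\sigma + \beta^2)$. By independence and Markov's inequality,
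\begin{equation}
\label{eq:chernoff}
\Pr\Big( |\Delta_t(u)| > 2\sigma\sqrt{\Lambda/t} \Big) \le 2e^{t\beta^2 - 2t\beta^2} = 2e^{-\Lambda}.
\end{equation}

We now reduce to finitely many such functions. By \eqref{eq:ceiling} and $h_{x,\lambda} \ge \ell(x,\cdot)$, we have $0 \le u_{x,\lambda} \le F$. By the definition of $h_{x,\lambda}$, the value $u_{x,\lambda}(z)$ is nondecreasing in $\lambda$ and $G_\cX$-Lipschitz in $x$. Comparing volumes shows that $\cX$ contains a $(D_\cX/T)$-net with at most $(2T+1)^n \le (3T)^n$ points. For each net point $x$, sort the functions $u_{x,\lambda}$, $\lambda \ge 0$, into groups according to the integer
\[
\big\lfloor T\,\EE_{\bP^\star}[u_{x,\lambda}]/\sigma \big\rfloor \in \{0,\dots,T-1\}.
\]
The pointwise infimum $\underline u$ and supremum $\overline u$ of a nonempty group are limits of monotone sequences of its members. Thus $\EE_{\bP^\star}[\overline u - \underline u] \le \sigma/T$ by dominated convergence, and every member $u$ of the group satisfies
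\[
\Delta_t(\underline u) - \sigma/T \le \Delta_t(u) \le \Delta_t(\overline u) + \sigma/T .
\]
The functions $\underline u$ and $\overline u$ are deterministic, and there are at most $2T(3T)^n$ of them. Apply \eqref{eq:chernoff} to each one in each round $\Lambda \le t \le T$. The total failure probability is at most $4T^2(3T)^n e^{-\Lambda} \le \tau$. Finally, moving an arbitrary $x \in \cX$ to the nearest net point changes $\Delta_t(u_{x,\lambda})$ by at most $2B/T \le \sigma/T$. Outside the failure event, we conclude that
\[
|\Delta_t(u_{x,\lambda})| \le 2\sigma\sqrt{\Lambda/t} + 2\sigma/T \le 4\sigma\sqrt{\Lambda/t}
\]
for all $x \in \cX$, $\lambda \ge 0$ and $\Lambda \le t \le T$. \hfill\qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

Work on the event of Lemma~\ref{lem:conc}, and fix $x \in \cX$ and $\Lambda \le t \le T$. Multipliers with $h_{x,\lambda} \equiv +\infty$ can be dropped from \eqref{eq:dual} for both centers. For any other multiplier, $v_{x,\lambda}$ is $pL$-Lipschitz by Lemma~\ref{lem:clip}. It is therefore integrable, and integrating against couplings of $\hat\bP_t$ and $\bP^\star$ gives $|\Delta_t(v_{x,\lambda})| \le pL\,\W_1(\hat\bP_t,\bP^\star)$. By \eqref{eq:split},
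\[
|\Delta_t(h_{x,\lambda})| \le |\Delta_t(v_{x,\lambda})| + |\Delta_t(u_{x,\lambda})| \le \varepsilon_t .
\]
The two dual objectives in \eqref{eq:dual} thus differ by at most $\varepsilon_t$ at every remaining multiplier, and so do their infima $V_t(x)$ and $V(x)$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R_t := f(x_t,\bQ_t) - f(x^\star,\bQ_t)$. We first recall the regret bound of \citep{zinkevich2003}. Convexity and the nonexpansiveness of the projection give
\[
R_t \le \langle \xi_t, x_t - x^\star\rangle \le \frac{\norm{x_t-x^\star}^2 - \norm{x_{t+1}-x^\star}^2}{2\eta_t} + \frac{\eta_t G_\cX^2}{2}.
\]
Since $1/\eta_t$ increases and $\sum_{t=1}^T t^{-1/2} \le 2\sqrt T$, summation by parts yields
\[
\sum_{t=1}^T R_t \le \frac{D_\cX^2}{2\eta_T} + \frac{G_\cX^2}{2}\sum_{t=1}^T \eta_t \le \frac32 B\sqrt T .
\]

Now work on the event of Proposition~\ref{prop:uniform}. For $\Lambda \le t \le T$, the oracle guarantee and $\bQ_t \in \bB^p_\rho(\hat\bP_t)$ imply
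\[
V(x_t) - V(x^\star) \le V_t(x_t) - V_t(x^\star) + 2\varepsilon_t \le R_t + \delta + 2\varepsilon_t .
\]
In every round we also have $V(x_t) - V(x^\star) \le B \le R_t + 2B$, and for $t<\Lambda$ we have $B \le \sigma \le \varepsilon_t$. Averaging over $t$ and using the convexity of $V$, we obtain
\begin{equation}
\label{eq:final}
\Gap(\bar x_T) \le \frac{3B}{2\sqrt T} + \frac2T \sum_{t=1}^T \min\{\varepsilon_t, B\} + \delta .
\end{equation}
Bounding the minimum by $\varepsilon_t$ and using $\sum_{t=1}^T t^{-1/2} \le 2\sqrt T$ again proves \eqref{eq:main}. Parts (i) and (ii) follow from Lemma~\ref{lem:ceiling}, because $\W_1 \le \W_p$ and $\Lambda \le 2(n+2)\log(2T/\tau)$. \hfill\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Put $\gamma = \min\{1/m,1/2\}$. Since $a>1$ and $m \ne 2$, \citep[Theorem~2]{fournier2015} provides $c_1 \ge 1$ and $c_2>0$, depending only on $m$, $a$ and $A$, such that
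\[
\Pr\big(\W_1(\hat\bP_t,\bP^\star) \ge w\big) \le c_1\exp(-c_2\, t\, w^{1/\gamma}) \qquad \text{for all } t \ge 1 \text{ and } w \in (0,1].
\]
Let $\Lambda'$ be the larger of $(n+2)\log(6T/\tau)$ and $c_2^{-1}\log(2c_1T/\tau)$. By a union bound, with probability at least $1-\tau/2$ we have $\W_1(\hat\bP_t,\bP^\star) \le (\Lambda'/t)^\gamma$ for all $\Lambda' \le t \le T$. Intersect this event with that of \eqref{eq:final}, taken with $\tau/2$ in place of $\tau$. Using $\varepsilon_t$ when $t \ge \Lambda'$ and $B \le \sigma$ when $t<\Lambda'$, we get
\[
\min\{\varepsilon_t,B\} \le (pL+4\sigma)(\Lambda'/t)^\gamma \qquad \text{for all } t \le T .
\]
The claim now follows from \eqref{eq:final}, since $\sum_{t=1}^T t^{-\gamma} \le 2T^{1-\gamma}$, $B/\sqrt T \le \sigma(\Lambda'/T)^\gamma$, and $\Lambda'$ is at most a constant multiple of $\log(2T/\tau)$. \hfill\qed

\end{document}
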